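\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bl}{\overline{\ell}}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Sharp Conditions for the Consistency of Maximum Likelihood\\ in Network Models on Arbitrary Metric Spaces}
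\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent space network model, nodes are points of a metric space and the probability of an edge falls with distance. Shalizi and Asta showed that the normalized log-likelihood of the positions converges uniformly, and that the maximum likelihood embedding is consistent in Kullback--Leibler divergence, when the space has constant curvature and maximal symmetry and the link is smooth with log-odds bounded by $v_n=o(\sqrt n)$. We find the critical growth exponent of $v_n$ for both conclusions in every metric space. If $n$ points of the space generate about $\exp(n^\alpha)$ proximity graphs, the exponent is $\min\{1/2,2-\alpha\}$ for uniform convergence and $2-\alpha$ for consistency. Every compact Riemannian surface has $\alpha\le4/3$, so uniform convergence holds there exactly when $v_n=o(\sqrt n)$, with no symmetry at all. On some smooth three-spheres both conclusions fail even for bounded $v_n$. In the spaces of Shalizi and Asta, the exact condition for consistency is $v_n=o(n/\log n)$.
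\end{abstract}

\section{Introduction}

A network model with a parameter for every node acquires new unknowns as fast as it acquires new nodes. Maximizing its likelihood is justified only if the model cannot use this freedom to fit noise. In this paper we determine when that is so for models which place the nodes in a latent metric space and join them with a probability that decreases with distance.

The starting point is the main theorem of \citet{SA}. They take the latent space to be a complete Riemannian manifold in which every isometry between finite subsets extends to the whole space, and whose isometry group has finitely many components. The link function is smooth and injective, with log-odds bounded by $v_n=o(\sqrt n)$. They conclude that the normalized log-likelihood approaches its expectation uniformly over all placements of the $n$ nodes. It follows that the maximum likelihood estimator (MLE) is consistent in normalized Kullback--Leibler (KL) divergence. The symmetry assumption is restrictive: among connected manifolds it admits only Euclidean spaces, round spheres and hyperbolic spaces (\citealp{Busemann}; see \citealp{LP}).

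We replace the geometric assumptions by a count. Let $h(n)$ be the logarithm of the number of graphs obtained by placing $n$ nodes in the space and joining those within a given distance, and let $\alpha\in[1,2]$ be its growth exponent. Allow all monotone links with log-odds bounded by $v_n=n^\beta$. We show that uniform convergence holds for $\beta<\min\{1/2,2-\alpha\}$, that the MLE is consistent for $\beta<2-\alpha$, and that each conclusion fails above its exponent (Corollary \ref{cor:main}). The lower bounds hold in each metric space separately.

The first exponent equals $1/2$ throughout the range $\alpha\le3/2$. A union bound would give only $1-\alpha/2$, and the difference matters in natural examples. We prove that every compact Riemannian surface has $\alpha\le4/3$, and that $4/3$ occurs. The theorem of Shalizi and Asta therefore holds at full strength on all compact surfaces, with the exact rate $v_n/\sqrt n$. It fails on some compact three-manifolds. In their original spaces, we show that the worst-case KL error of the MLE has exact order $v_n(\log n)/n$, so that the MLE stays consistent long after uniform convergence has broken down.

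Section \ref{sec:background} discusses earlier work. Section \ref{sec:inference} defines the model and states the results, which are proved in Section \ref{sec:proofs}. The Appendix treats unknown links and random positions.

\section{Background}
\label{sec:background}

Distance models were brought into network statistics by \citet{HRH}, who used a Euclidean latent space. \citet{Krioukov} showed that hyperbolic geometry reproduces the heavy-tailed degrees and strong clustering of many observed networks. In their model the link changes with $n$, and at low temperature it is nearly a step function. This is one reason to seek guarantees that need no modulus of continuity for the link.

Work since \citet{SA} has mostly obtained finer conclusions under more structure. \citet{SS} study likelihood estimation in sparse Euclidean models. \citet{LXZ} obtain rates in hyperbolic space of unknown curvature, for a continuously differentiable link and a compact parameter set. For models whose signal matrix has low rank, there are fast algorithms, node-wise error bounds and limit distributions \citep{MMY,LWCXZ,TSH,CCZ}. These analyses draw on algebraic structure that a general metric lacks. General manifolds and metric measure spaces are treated by \citet{HJM24,HJM26}, who recover latent distances by methods other than maximum likelihood, for randomly sampled positions and links with quantitative regularity. We do not recover positions or distances here. Our subject is the two conclusions of \citet{SA}, for arbitrary positions, links and spaces.

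The counting of geometrically defined graphs has its own literature. When adjacency is given by polynomial inequalities, the theorem of \citet{Warren} yields $\exp(O(n\log n))$ graphs \citep{MM}, and \citet{SAJ} used such counts to bound the generalization error of low-rank prediction. For hereditary classes of graphs, \citet{ABBM} showed that bounded Vapnik--Chervonenkis (VC) dimension forces a count of at most $\exp(n^{2-\epsilon})$. \citet{FPS} sharpened this bound and enumerated intersection graphs of pseudo-segments, where the exponent $4/3$ arises from point--line incidences. We borrow their counting strategy and their use of incidences. Balls in Riemannian manifolds are known to have arbitrarily large VC dimension \citep{Bhusal}, and our three-dimensional example is an instance of that phenomenon.

We know of no earlier characterization of the latent spaces for which likelihood embedding is consistent, nor of the critical size of $v_n$. The two main new tools are a bound on the metric entropy of a hereditary class in terms of its cardinalities alone (Lemma \ref{lem:landmark}), and a reduction from arbitrary surfaces to matrices with one forbidden pattern (Lemma \ref{lem:strip}).

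\section{Geometric Network Inference}
\label{sec:inference}

We first define the quantity that takes the place of symmetry, then evaluate it in examples, and then state what it implies for the likelihood.

\subsection{Setting and Conventions}

Let $(M,\dist)$ be a metric space with at least two points. The nodes are $1{:}n=\{1,\dots,n\}$, and they form $N=\binom n2$ dyads. We identify a graph with its set of edges and with its indicator vector in $\{0,1\}^N$. Thus $|T\sd T'|$ is the Hamming distance between graphs.

A \textbf{link} is a non-increasing function $w:[0,\infty)\to[0,1]$. For positions $x=x_{1:n}\in M^n$ put $w_{pq}(x)=w(\dist(x_p,x_q))$. The observed graph $G$ has independent edges with probabilities $\pi^*_{pq}$. These probabilities are arbitrary unless we call the model \textbf{well-specified}, which means that $\pi^*_{pq}=w_{pq}(x^*)$ for some $x^*\in M^n$.

\paragraph{Conventions} Logarithms are natural unless marked, $n\ge3$, and $a\wedge b=\min\{a,b\}$. The letters $c,C,n_0$ denote positive absolute constants that may change between appearances. A subscript $M$ allows dependence on the space.

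\subsection{Axioms on the generative model}

Our only assumption on the link, apart from monotonicity, is a bound on its log-odds. For $v\ge1$, let $\cW(v)$ be the set of links with $|\logit w|\le v$. The space enters through the following definition.

\begin{defn}
The \textbf{proximity graph} of $x\in M^n$ at radius $r\ge0$ is
$T_r(x)=\{\{p,q\}:\dist(x_p,x_q)\le r\}$. Let $\cT_n(r)=\{T_r(x):x\in M^n\}$. The \textbf{proximity entropy} of $M$ and its \textbf{exponent} are
\[
h(n)=\max_{r\ge0}\log|\cT_n(r)|,\qquad \alpha=\limsup_{n\to\infty}\frac{\log h(n)}{\log n}.
\]
\end{defn}

We use this definition for every $n\ge1$. The function $h$ is non-decreasing. Distributing the nodes over two points and taking $r=0$ shows that
\begin{equation}
(n-1)\log2\le h(n)\le N\log2, \label{eq:trivial}
\end{equation}
so $1\le\alpha\le2$.

\begin{prop}\label{prop:basic}\leavevmode
\begin{enumerate}
\item If $M$ is $\R^d$, a round sphere $\Sph^d$ or a hyperbolic space $\Hyp^d$, of any scale, then $h(n)\le Cdn\log(2+n/d)$. Hence $\alpha=1$.
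\item Every number in $(1,2)$ is the exponent of some metric space.
\item Let $V$ be the supremum over $r$ of the VC dimension of the family of closed balls of radius $r$. If $V<\infty$, then $\alpha\le2-1/\max\{V,2\}$. If $V=\infty$, then $h(n)\ge\lfloor n/2\rfloor^2\log2$.
\end{enumerate}
\end{prop}

We call the spaces in (a) \textbf{classical}. They are the spaces covered by \citet{SA}.

\subsection{Examples without symmetry}

Riemannian manifolds are taken to be smooth, connected and without boundary, and they carry their geodesic distance.

\begin{thm}\label{thm:manifolds}\leavevmode
\begin{enumerate}
\item If $M$ is a compact Riemannian surface, or any bounded subset of a complete one, then $h(n)\le C_M\,n^{4/3}\log^2n$.
\item Some Riemannian metric on the two-sphere has $h(n)\ge cn^{4/3}$ for all $n$.
\item For every $d\ge3$, some Riemannian metric on the $d$-sphere has $h(n)\ge\lfloor n/2\rfloor^2\log2$ for all $n$.
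\end{enumerate}
The metrics in (b) and (c) can be taken arbitrarily $C^\infty$-close to the round metric.
\end{thm}

\subsection{Estimation}

The normalized log-likelihood, its expectation and their largest discrepancy are
\begin{gather*}
\ell(x)=\frac1N\sum_{p<q}\Big(G_{pq}\log w_{pq}(x)+(1-G_{pq})\log(1-w_{pq}(x))\Big),\\
\bl(x)=\E\,\ell(x),\qquad \Gamma_n=\sup_{x\in M^n}|\ell(x)-\bl(x)|.
\end{gather*}
An MLE $\hat x$ is a function of $G$ that maximizes $\ell$ over $M^n$. When no maximizer exists, we accept any point within $1/N$ of the supremum.

Write $\kl(a,b)$ for the KL divergence between Bernoulli laws with means $a$ and $b$, and $\hel(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$ for their squared Hellinger distance. Put
\[
D(x)=\frac1N\sum_{p<q}\kl(\pi^*_{pq},w_{pq}(x)),\qquad
\Hel(x)=\frac1N\sum_{p<q}\hel(\pi^*_{pq},w_{pq}(x)).
\]
Then $-\bl(x)=H+D(x)$, where $H\le\log2$ is the entropy of $G$ per dyad. Let $D_*=\inf_xD(x)$, which vanishes in a well-specified model.

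Our main theorem bounds $\Gamma_n$ from both sides.

\begin{thm}\label{thm:uniform}
Let $M$ be any metric space with at least two points, and let $v\ge1$.
\begin{enumerate}
\item For every $w\in\cW(v)$ and every $\pi^*$,
\begin{equation}
\E\,\Gamma_n\le\frac{Cv}{\sqrt n}\sum_{k=2}^\infty\frac{h(k\wedge n)}{k^{5/2}}, \label{eq:upper}
\end{equation}
and $\Pr(|\Gamma_n-\E\Gamma_n|>u)\le2\exp(-2Nu^2/v^2)$ for all $u>0$.
\item For every $n$ there is a well-specified model, with a smooth and strictly decreasing link in $\cW(v)$, for which
\[
\E\,\Gamma_n\ge cv\max\left\{\frac1{\sqrt n},\ \frac{h(n)}{N\log(eN/h(n))}\right\}.
\]
\end{enumerate}
\end{thm}

When $\alpha<3/2$ the series in \eqref{eq:upper} is bounded in $n$, so the worst-case value of $\E\Gamma_n$ has exact order $v/\sqrt n$. The usual inequality $D(\hat x)-D_*\le2\Gamma_n+1/N$ does not give the right condition for the MLE, which we analyze separately.

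\begin{thm}\label{thm:mle}
Let $M$ be any metric space with at least two points, and let $v\ge1$.
\begin{enumerate}
\item Let $w\in\cW(v)$, $t>0$ and $\kappa=v(h(n)+t)/N$. For every $\pi^*$, with probability at least $1-2e^{-t}$,
\[
D(\hat x)-D_*\le C\left(\sqrt{(H+D_*)\kappa}+\kappa\right).
\]
\item If $n\ge n_0$ and $v\ge8\log n$, there is a two-valued link in $\cW(v)$ with the following property. For every MLE there are true positions under which, with probability at least $1/2$,
\[
D(\hat x)\ge\frac{c\,v\,h(n)}{N\log^2n}.
\]
\item If $\alpha=2$ and $n\ge n_0$, there is a two-valued link in $\cW(1)$ with the following property. For every estimator $\tilde x$ there are true positions under which $D(\tilde x)\ge c$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

In the classical spaces the logarithms can be determined too.

\begin{thm}\label{thm:classical}
Let $M$ be a classical space of dimension $d$, and let $v\ge1$.
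\begin{enumerate}
\item For $w\in\cW(v)$ and every $\pi^*$, we have $\E\Gamma_n\le Cv\sqrt{d/n}$.
\item In a well-specified model with any link, $\Hel(\hat x)\le C(dn\log n+t)/N$ with probability at least $1-e^{-t}$. If $w\in\cW(v)$, then on the same event $D(\hat x)\le Cv(dn\log n+t)/N$.
\item For each $n$ there is a well-specified model, with a smooth and strictly decreasing link in $\cW(v)$, such that $D(\hat x)\ge c_Mv(\log n)/n$ with probability tending to one as $n\to\infty$, uniformly in $v$.
\end{enumerate}
\end{thm}

Given a sequence $v_n\ge1$, say that \textbf{uniform convergence holds} if $\Gamma_n\to0$ in probability along every sequence of well-specified models with links $w_n\in\cW(v_n)$. Say that \textbf{the MLE is consistent} if the same is true of $D(\hat x)$.

\begin{cor}\label{cor:main}\leavevmode
\begin{enumerate}
\item Let $v_n=n^\beta$ with $\beta\ge0$. Uniform convergence holds if $\beta<\min\{1/2,2-\alpha\}$ and fails if $\beta>\min\{1/2,2-\alpha\}$. The MLE is consistent if $\beta<2-\alpha$ and is not consistent if $\beta>2-\alpha$.
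\item If $\alpha<3/2$, and in particular on every compact Riemannian surface and every classical space, uniform convergence holds if and only if $v_n=o(\sqrt n)$.
\item In a classical space, the MLE is consistent if and only if $v_n=o(n/\log n)$.
\item For bounded $v_n$, each of the two properties holds if and only if $V<\infty$.
\end{enumerate}
\end{cor}

On compact surfaces the MLE is consistent whenever $v_n=o(n^{2/3}/\log^2n)$, by Theorems \ref{thm:manifolds}(a) and \ref{thm:mle}(a). The exponent $2/3$ is sharp for the sphere of Theorem \ref{thm:manifolds}(b). The spheres of Theorem \ref{thm:manifolds}(c) have compact Lie groups of isometries. Equipped with the links of Theorem \ref{thm:uniform}(b) for $v=1$, they meet every hypothesis of \citet{SA} except homogeneity, and $\Gamma_n$ does not tend to zero.

\section{Proofs}
\label{sec:proofs}

A monotone function is a mixture of step functions, so the log-likelihood is a mixture of edge counts over proximity graphs (Lemma \ref{lem:layers}). We count these graphs in \S\ref{sec:geometry}. To use the count efficiently, we show that most of a proximity graph can be reconstructed from the edges at a few landmark nodes (Lemma \ref{lem:landmark}). Chaining over the number of landmarks gives \eqref{eq:upper}. For the MLE we instead bound deviations relative to the size of $\bl$ (Lemma \ref{lem:relative}). The lower bounds come from links that reward the estimator for finding proximity graphs in noise.

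\subsection{Notation}

Put $\xi_{pq}=G_{pq}-\pi^*_{pq}$, $\lambda=\logit w$ and $\sigma(s)=1/(1+e^{-s})$. Then
\begin{equation}
N(\ell(x)-\bl(x))=\sum_{p<q}\xi_{pq}\,\lambda(\dist(x_p,x_q)). \label{eq:linear}
\end{equation}
Hoeffding's lemma and the sub-Gaussian maximal inequality \citep[ch.~2]{BLM} give, for finite $U\subset\R^N$,
\begin{equation}
\E\max_{u\in U}|\langle\xi,u\rangle|\le\max_{u\in U}\|u\|_2\,\sqrt{\tfrac12\log(2|U|)}. \label{eq:max}
\end{equation}

A \textbf{hereditary class} is a sequence of non-empty sets $\cC_k$ of graphs on $1{:}k$, closed under taking induced subgraphs and relabeling nodes. For a monotone $f:[0,\infty)\to\R$ and $s\in\R$, define the layers
\[
T^{f,s}(x)=\{\{p,q\}:f(\dist(x_p,x_q))>s\},\qquad \cC_k(f,s)=\{T^{f,s}(x):x\in M^k\}.
\]

\begin{lem}\label{lem:layers}
The class $\cC(f,s)$ is hereditary, and $\log|\cC_k(f,s)|\le h(k)$. For each graph $T$, the set of $s$ with $T\in\cC_k(f,s)$ is Borel.
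\end{lem}

\begin{proof}
Heredity is immediate. Complementation preserves cardinality, so we may assume that $\{f>s\}$ is empty, or is $[0,r]$, or is $[0,r)$ with $r>0$. The first two cases are clear. In the third, choose one configuration for each of the finitely many graphs in the class. Then choose $r'<r$ larger than all distances below $r$ in these configurations. This gives $\cC_k(f,s)\subset\cT_k(r')$. Finally, for fixed $x$ the set $\{s:T^{f,s}(x)=T\}$ is empty or a non-degenerate interval, and any union of non-degenerate intervals is Borel.
\end{proof}

The last assertion justifies the integrals over $s$ below. There are no other measurability issues, because $G$ takes finitely many values.

\subsection{Information Theory}

We need three elementary facts about the Bernoulli divergence:
\begin{align}
\kl(a,b)&\ge a\log(a/b)-a, \label{eq:kl1}\\
\kl(\sigma(a),\sigma(b))&=\int_a^b(\sigma(s)-\sigma(a))\,ds, \label{eq:kl2}\\
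\kl(a,b)&\le Cv\,\hel(a,b)\qquad\text{if }|\logit b|\le v,\ v\ge1. \label{eq:kl3}
\end{align}
The first follows from $(1-a)\log(1-a)\ge-a$, and the second from differentiating in $b$. For the third, let $\rho$ be the likelihood ratio of the first law to the second, so that $\rho\le1+e^v\le e^{2v}$. Under the second law, $\kl$ is the mean of $\rho\log\rho-\rho+1$ and $2\hel$ is the mean of $(\sqrt\rho-1)^2$. The quotient of these two functions extends continuously to $[0,\infty)$ and is asymptotic to $\log\rho$ at infinity. It is therefore at most $Cv$ on $[0,e^{2v}]$.

\subsection{Geometric Complexity of Metric Spaces}
\label{sec:geometry}

We use Warren's theorem in the following form \citep{Warren,GJ}. A family of $m$ real polynomials of degree at most two in $\nu$ variables realizes at most
\begin{equation}
\big(16e\max\{1,m/\nu\}\big)^\nu \label{eq:warren}
\end{equation}
sign vectors in $\{-,0,+\}^m$.

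\begin{proof}[Proof of Proposition \ref{prop:basic}]
(a) Realize $M$ in $\R^{d+1}$ as a hyperplane, sphere or hyperboloid. The distance between two points is a strictly monotone function of a quadratic polynomial in their coordinates. Treat the threshold as one more variable, and apply \eqref{eq:warren} with $m=N$ and $\nu=(d+1)n+1$.

(b) Fix $a\in(1,2)$ and $K\ge\max\{e^2,1/(2-a)\}$. Call a finite graph thin if, for every $j$, any $j$ vertices span at most $Kj^a$ edges. Let $M$ be the disjoint union of all thin graphs. Give adjacent vertices distance $1$, and other distinct vertices distance $2$. Since $j\mapsto j^a$ is superadditive, any $n$ distinct points span at most $Kn^a$ unit distances. Recording the coincidences among the positions and then the unit distances gives $h(n)\le n\log n+Kn^a\log(N+1)$.

Conversely, take the random graph on $1{:}n$ with edge probability $n^{a-2}$. It has at least $n^a/4$ edges with probability tending to one. By the binomial bound $\Pr(X\ge u)\le(e\,\E X/u)^u$, it fails to be thin with probability at most
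\[
\sum_{j=1}^n\Big(\frac{en}j\Big)^j\Big(\frac eK\Big(\frac jn\Big)^{2-a}\Big)^{Kj^a}\le\sum_{j\ge1}e^{-(K-1)j}<\frac12.
\]
Subgraphs of thin graphs are thin. Hence $h(n)\ge(n^a/4)\log2$ for large $n$, and $\alpha=a$.

(c) The closed neighborhoods in $T_r(x)$ form a set system of VC dimension at most $V$. For fixed $V'\ge2$, the number of multisets of $n$ subsets of $1{:}n$ with VC dimension at most $V'$ is $\exp(O(n^{2-1/V'}\log n))$ \citep[\S3]{FPS}. Assigning the sets to nodes costs a factor of at most $n!$, and the first claim follows. If $V=\infty$, put $k=\lfloor n/2\rfloor$ nodes on a set shattered by balls of some radius $r$. Placing $k$ further nodes at suitable centers produces all $2^{k^2}$ bipartite patterns.
\end{proof}

We turn to surfaces. Call a $0$--$1$ matrix $A$ \textbf{uncrossed} if there are no $i<i'$ and $j<j'$ with
\[
A_{ij'}=A_{i'j}=1,\qquad A_{ij}=A_{i'j'}=0.
\]
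This property passes to submatrices and to transposes. Such matrices describe which points lie above which pseudolines, so the next lemma belongs to the enumeration theory of \citet{FPS}. We give a proof in matrix form, following their use of the sampling method of \citet{CS}.

\begin{lem}\label{lem:count}
For $n\ge2$, there are at most $\exp(Cn^{4/3}\log^2n)$ uncrossed matrices with at most $n$ rows and at most $n$ columns.
\end{lem}

\begin{proof}
We may fix the dimensions. Let $\prec_0$ be the reverse of the natural order on the rows. Obtain $\prec_j$ by putting the rows with $0$ in column $j$ before those with $1$, and breaking ties by $\prec_{j-1}$. Rows $i<i'$ switch order at the first column where their entries are $(0,1)$. They never switch back, because the matrix is uncrossed. The switching times and the column sums determine the matrix. Applying this to the transpose shows that, for $m_1,m_2\le n$,
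\begin{equation}
\#\{\text{uncrossed matrices with $m_1$ rows and $m_2$ columns}\}\le(n+1)^{m_2^2+m_1}. \label{eq:base}
\end{equation}

Adjoin two artificial rows, one always first and consisting of zeros, the other always last and consisting of ones. For rows $a,b$ and an interval $I$ of columns, let
\[
B(a,b,I)=\{i:a\prec_ji\prec_jb\text{ for some }j\in I\}.
\]
There are at most $9n^4$ such sets. Put $k=\lceil n^{1/3}\rceil$ and $L=(n/k)\log(10n^4)$. A uniform sample of $k$ original rows, drawn with replacement, misses a given set of size above $L$ with probability at most $1/(10n^4)$. So some set $R$ of at most $k$ rows meets every $B(a,b,I)$ of size above $L$. Let $R^+$ be $R$ together with the artificial rows.

A \emph{cell} is a triple $(a,b,I)$, where $I$ is a maximal non-empty interval of columns on which $b$ is the immediate successor of $a$ within $R^+$. For a cell, $B(a,b,I)$ misses $R$ and so has size at most $L$. At most $k+1$ cells begin at the first column. The later changes of order within $R$ can be carried out by at most $\binom k2$ adjacent transpositions in all, and each creates at most three new successor pairs. Hence there are at most $k+1+3\binom k2\le2k^2$ cells.

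Now encode the matrix. First record $R$, and the switching time of every row with every row of $R$. For each column $j$, also record the last row $a_j$ of $R^+$ with entry $0$ and the first row $b_j$ of $R^+$ with entry $1$, in the order $\prec_j$. There are at most $\exp(Cnk\log n)$ such records. A record determines the cells, their sets $B$, and the cell $(a_j,b_j,I)$ with $j\in I$ to which we assign column $j$. It also determines the entries of column $j$ outside $B(a_j,b_j,I)$.

Split the columns assigned to each cell into consecutive groups of $k$, with at most one smaller group per cell. This makes at most $2k^2+n/k\le3k^2$ groups. For each group, record its submatrix on the rows of the corresponding set $B$. By \eqref{eq:base} there are at most $(n+1)^{k^2+L}$ possibilities per group. The matrix is now determined, and the logarithm of the number of encodings is at most
\[
Cnk\log n+3k^2(k^2+L)\log(n+1)\le Cn^{4/3}\log^2n.\qedhere
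\]
\end{proof}

A \textbf{strip} is a rectangle $Q=[0,L]\times[-\eta,\eta]$ with a metric $\varphi(s,t)^2ds^2+dt^2$, where $\varphi$ is smooth and positive and $|\partial_s\log\varphi|\le1/L$. We call $t$ the height, and write $\dist_Q$ for the length of a shortest path inside $Q$.

\begin{lem}\label{lem:strip}
In a strip, let points $y_i$ lie weakly to the left of a vertical line and points $z_j$ weakly to its right. List each family by non-decreasing height. Then for every $r$ the matrix $A_{ij}=\mathbf 1\{\dist_Q(y_i,z_j)\le r\}$ is uncrossed.
\end{lem}

\begin{proof}
For $s_0\in[0,L]$ and $\theta\in[0,1]$, consider the map $\Phi(s,t)=(s_0+\theta(s-s_0),t)$ of $Q$ into itself. It changes $s$ by at most $(1-\theta)L$, so
$\theta\,\varphi\circ\Phi\le\theta e^{1-\theta}\varphi\le\varphi$.
Thus $\Phi$ does not increase lengths, and it fixes the line $s=s_0$. This proves:
\begin{quote}
$(*)$ Moving a point horizontally toward the vertical line through another point, without passing that line, does not increase the distance between the two.
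\end{quote}

Suppose that $i<i'$, $j<j'$ and $A_{ij'}=A_{i'j}=1$. Let $\gamma$ be a shortest path from $y_i$ to $z_{j'}$, and $\gamma'$ one from $y_{i'}$ to $z_j$. Prolong each by two horizontal tails, one from its $y$-end to the left side of $Q$ and one from its $z$-end to the right side. The first prolonged curve starts weakly below the second and ends weakly above it. By the Jordan curve theorem they meet.

If $\gamma$ meets $\gamma'$, exchanging their final portions gives
$\dist_Q(y_i,z_j)+\dist_Q(y_{i'},z_{j'})\le2r$. So $A_{ij}=1$ or $A_{i'j'}=1$.

If the tail at $y_i$ meets $\gamma'$ at a point $u$, then $(*)$ gives $\dist_Q(y_i,z_j)\le\dist_Q(u,z_j)\le r$, so $A_{ij}=1$. In the same way, $A_{ij}=1$ if the tail at $z_j$ meets $\gamma$. Likewise $A_{i'j'}=1$ if the tail at $y_{i'}$ meets $\gamma$, or if the tail at $z_{j'}$ meets $\gamma'$.

If two tails on the same side meet, one contains the inner endpoint of the other. A left tail and a right tail can meet only on the separating line, at their inner endpoints. Both situations fall under the earlier cases.
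\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifolds}(a)]
First count the proximity graphs of at most $n$ nodes in a strip, over all radii. Record the order of the nodes by $s$ and their order by $t$, with ties broken arbitrarily. There are at most $(n!)^2$ choices. Split the nodes into a left half and a right half. By Lemmas \ref{lem:strip} and \ref{lem:count}, the edges between the halves have at most $\exp(Cn^{4/3}\log^2n)$ possibilities. Continue recursively within each half. Since $\sum_j2^j(n/2^j)^{4/3}\le Cn^{4/3}$, the total count is at most $\exp(Cn^{4/3}\log^2n)$.

Now let $M$ be a bounded subset of a complete surface $\Sigma$. Every minimizing geodesic segment, including a constant one, lies in the interior of a strip in $\Sigma$. To see this, extend it slightly at both ends to an embedded unit-speed geodesic $\gamma:[0,L]\to\Sigma$, with unit normal $\nu$. For small $\eta$, the Fermi coordinates $(s,t)\mapsto\exp_{\gamma(s)}(t\nu(s))$ embed $[0,L]\times[-\eta,\eta]$ in $\Sigma$. By the Gauss lemma the metric is $\varphi^2ds^2+dt^2$, with $\varphi(s,0)=1$. Since $\partial_s\log\varphi$ vanishes at $t=0$, decreasing $\eta$ makes the rectangle a strip.

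Consider the constant-speed minimizing geodesics $[0,1]\to\Sigma$ with endpoints in the closure of $M$. By the Hopf--Rinow and Arzel\`a--Ascoli theorems, they form a compact set in the uniform topology. Lying in the interior of a given strip is an open condition. So there are finitely many strips $Q_1,\dots,Q_K$ such that each of these geodesics lies in one of them. For $y,z\in M$ it follows that
\[
\dist(y,z)=\min\{\dist_{Q_i}(y,z):y,z\in Q_i\}.
\]
A proximity graph in $M$ is therefore a union of $K$ proximity graphs in strips, each on a subset of the nodes. This gives $h(n)\le K(n\log2+Cn^{4/3}\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifolds}(b) and (c)]
Let $g_0$ be the unit round metric, and let $g=(1+u)^2g_0$ with $u\ge0$ smooth. Two points at round distance $\pi/2$ have $g$-distance at most $\pi/2$ if and only if $u$ vanishes on the arc joining them. Indeed, a path between them of $g$-length at most $\pi/2$ has round length at most $\pi/2$, so it is that arc.

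A \emph{template} is a finite set of points with a set $E$ of marked pairs, each at round distance $\pi/2$, whose arcs lie on distinct great circles. Suppose that for each $k$ we have a template with $n_k$ points and marked set $E_k$, which can be realized in an arbitrarily small neighborhood of a quarter great circle. Choose countably many disjoint open sets $U_i$, each containing a quarter great circle; thin lunes around distinct meridians will do. For every $k$ and every $E'\subset E_k$, place a rotated copy of the $k$th template, with its arcs, in a set $U_i$ of its own.

Let $Z$ consist of the complement of $\bigcup_iU_i$ and, in each copy, the arcs of the chosen subset $E'$. The set $Z$ is closed, so it is the zero set of a smooth function $u\ge0$. We may multiply $u$ by an arbitrarily small constant. An arc of $E_k\setminus E'$ meets $Z$ in only finitely many points. Hence the proximity graph of that copy at radius $\pi/2$ meets $E_k$ in exactly $E'$. This proves that $h(n_k)\ge|E_k|\log2$. Since $h$ is monotone, it remains to supply the templates.

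For $d\ge3$, take the points $(\cos\epsilon i,\sin\epsilon i,0,0)$ and $(0,0,\cos\epsilon j,\sin\epsilon j)$ for $i,j\in1{:}k$, padded with zeros, with $\epsilon$ small. Mark all pairs between the two families. Then $n_k=2k$ and $|E_k|=k^2$.

For $d=2$, take the unit vectors in the directions
\[
(1,\epsilon s,\epsilon^2t),\quad s\in1{:}k,\ t\in1{:}2k^2,\qquad\text{and}\qquad
(-\epsilon^2b,-\epsilon a,1),\quad a\in1{:}k,\ b\in1{:}k^2.
\]
A vector of the first kind is orthogonal to one of the second exactly when $t=as+b$. Mark these pairs, so that $n_k=3k^3$ and $|E_k|=k^4$. As $\epsilon\to0$, all their arcs approach a single quarter circle. The plane of a marked pair has the normal vector
\[
\frac{(\epsilon s+\epsilon^3ta,\ -1-\epsilon^4tb,\ -\epsilon a+\epsilon^3sb)}{1+\epsilon^4tb}
=\big(\epsilon s+\epsilon^3ta+O(\epsilon^5),\ -1,\ -\epsilon a+\epsilon^3sb+O(\epsilon^5)\big).
\]
The coefficients $s,a,ta,sb$ determine the pair, so the great circles are distinct for small $\epsilon$.
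\end{proof}

\subsection{Uniform Convergence of Log-Likelihoods}

Applying \eqref{eq:max} directly to a class of $e^{h(n)}$ graphs gives a bound of order $n\sqrt{h(n)}$. For surfaces this can be $n^{5/3}$, whereas we need $n^{3/2}$. The improvement comes from heredity, which lets the count on few nodes control the coarse structure on many. The next proof combines the halving algorithm \citep{Littlestone} with leave-one-out averaging \citep{HLW}. The average is taken over sets of nodes, while the item left out is a dyad.

In Lemmas \ref{lem:landmark} and \ref{lem:chain}, $\cC$ is a hereditary class with $\log|\cC_k|\le h(k)$ for all $k$. We use only that $h$ is non-decreasing and that $h(k)\ge(k-1)\log2$.

\begin{lem}\label{lem:landmark}
For $2\le k\le n$ there is a map $P_k$ from $\cC_n$ to graphs on $1{:}n$ such that
\[
\max_{T\in\cC_n}|P_kT\sd T|\le\frac{3n^2h(k)}{k^2},\qquad
\log|P_k\cC_n|\le\frac{4n\,h(2k\wedge n)}k.
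\]
\end{lem}

\begin{proof}
Order the dyads of $1{:}k$. For $F\in\cC_k$, guess the value of each dyad by a majority vote among the members of $\cC_k$ that agree with $F$ on all earlier dyads, with ties resolved as $0$. The guess does not use the value being guessed. Each error removes at least half of the voters, and $F$ itself is never removed. So there are at most $h(k)/\log2$ errors. Transfer this rule to every $k$-subset of $1{:}n$ by listing its elements in increasing order.

Fix $T\in\cC_n$. For a set $S$ of $k-2$ landmark nodes, define a graph $T^S$ as follows. On dyads meeting $S$ it agrees with $T$. On a dyad $\{p,q\}$ disjoint from $S$, it takes the value guessed for $\{p,q\}$ in the subgraph of $T$ induced by $S\cup\{p,q\}$. All other dyads of this subgraph meet $S$. Thus $T^S$ is determined by $S$ and the values of $T$ on dyads meeting $S$.

Group the errors according to the $k$-set $S\cup\{p,q\}$. This gives
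\[
\sum_S|T^S\sd T|\le\binom nk\frac{h(k)}{\log2}.
\]
Since
\[
\binom nk\Big/\binom n{k-2}=\frac{(n-k+2)(n-k+1)}{k(k-1)}\le\frac{2n^2}{k^2},
\]
some $S$ has $|T^S\sd T|\le3n^2h(k)/k^2$. Put $P_kT=T^S$ for such an $S$.

There are at most $2^n$ choices of $S$. For each, fix a partition of the other nodes into at most $2n/k$ blocks of size at most $k$. The graph $T^S$ is determined by the subgraphs of $T$ induced by the union of $S$ with each block. Each of these is a member of the class on at most $2k\wedge n$ nodes. Therefore
$\log|P_k\cC_n|\le n\log2+(2n/k)h(2k\wedge n)$.
Finally, $n\log2\le(2n/k)h(k)$.
\end{proof}

\begin{lem}\label{lem:chain}
We have
\[
\E\max_{T\in\cC_n}|\langle\xi,T\rangle|\le Cn^{3/2}\sum_{k\ge2}\frac{h(k\wedge n)}{k^{5/2}}.
\]
\end{lem}

\begin{proof}
Let $J=\lfloor\log_2n\rfloor$ and $a_j=h(2^{j+1}\wedge n)$. For $T\in\cC_n$, put $T^0=\emptyset$, $T^j=P_{2^j}T$ for $1\le j\le J$, and $T^{J+1}=T$. For $0\le j\le J+1$,
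\[
|T^j\sd T|\le3n^24^{-j}a_j,\qquad \log|\{T^j:T\in\cC_n\}|\le4n2^{-j}a_j.
\]
For $1\le j\le J$ this is Lemma \ref{lem:landmark}. For $j=0$ it follows from $a_0\ge\log2$, and for $j=J+1$ from $2^{J+1}\le2n$ and $a_{J+1}=h(n)$.

The increment $T^j-T^{j-1}$ thus has squared norm at most $15n^24^{-j}a_j$ and takes at most $\exp(12n2^{-j}a_j)$ values. Summing \eqref{eq:max} over the increments gives
\[
\E\max_T|\langle\xi,T\rangle|\le Cn^{3/2}\sum_{j=1}^{J+1}2^{-3j/2}a_j.
\]
The terms with $2^{j+1}\le k<2^{j+2}$ contribute at least $2^{-3j/2}a_j/16$ to the series in the statement, which completes the proof.
\end{proof}

The last lemma is a relative deviation bound of the kind familiar in learning theory \citep{Vapnik}.

\begin{lem}\label{lem:relative}
Let $w\in\cW(v)$, $0<\theta\le1$, $t>0$ and $\kappa=v(h(n)+t)/N$. With probability at least $1-2e^{-t}$,
\[
|\ell(x)-\bl(x)|\le\theta\,|\bl(x)|+4\kappa/\theta\qquad\text{for all }x\in M^n.
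\]
\end{lem}

\begin{proof}
The functions $f_1=-\log w$ and $f_0=-\log(1-w)$ are monotone, with values in $[0,2v]$. Let $Y_i(T)$ be the number of dyads of $T$ with $G_{pq}=i$. Then
\begin{equation}
-N\ell(x)=\sum_{i=0}^1\int_0^{2v}Y_i(T^{f_i,s}(x))\,ds. \label{eq:cake}
\end{equation}
A sum $Y$ of independent Bernoulli variables satisfies $\E e^{\pm\theta(Y-\E Y)}\le e^{\theta^2\E Y}$, because $e^u-1-u\le u^2$ for $|u|\le1$. Define
\[
Z_{i,s}=\max_{T\in\cC_n(f_i,s)}\big(|Y_i(T)-\E Y_i(T)|-\theta\,\E Y_i(T)\big),\qquad Z=\sum_{i=0}^1\int_0^{2v}Z_{i,s}\,ds.
\]
Lemma \ref{lem:layers} gives $\E e^{\theta Z_{i,s}}\le2e^{h(n)}$. By Jensen's inequality, $\E e^{\theta Z/(4v)}\le2e^{h(n)}$ as well. Hence $Z\le4N\kappa/\theta$ with probability at least $1-2e^{-t}$. By \eqref{eq:cake}, $N|\ell(x)-\bl(x)|-\theta N|\bl(x)|\le Z$ for every $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

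(a) Insert $\lambda=-v+\int_{-v}^v\mathbf 1\{\lambda>s\}\,ds$ into \eqref{eq:linear} to get
\[
N\Gamma_n\le v\Big|\sum_{p<q}\xi_{pq}\Big|+\int_{-v}^v\max_{T\in\cC_n(\lambda,s)}|\langle\xi,T\rangle|\,ds.
\]
The first term has mean at most $v\sqrt N$. Lemmas \ref{lem:layers} and \ref{lem:chain} bound the mean of the integrand, and \eqref{eq:upper} follows. Changing one dyad of $G$ changes $\Gamma_n$ by at most $v/N$, so the tail bound is the bounded differences inequality \citep[Theorem 6.2]{BLM}.

(b) Put all true positions at one point, and first take $\lambda(t)=-v\mathbf 1\{t>r\}$. The $\xi_{pq}$ are then independent and uniform on $\{\pm1/2\}$. Since $\sum\xi_{pq}$ has mean zero, \eqref{eq:linear} gives
\begin{equation}
\E\Gamma_n\ge\frac vN\,\E\max_{T\in\cT_n(r)}\langle\xi,T\rangle. \label{eq:lower}
\end{equation}

Take $r=0$. For any signs $\zeta_p$, the graph $T_{pq}=(1+\zeta_p\zeta_q)/2$ lies in $\cT_n(0)$. Choose the signs in turn, letting $\zeta_q$ be the sign of $\sum_{p<q}\xi_{pq}\zeta_p$, or $+1$ if the sum is zero. The variables $\xi_{pq}$ in this sum are independent of the earlier signs, so its absolute value has mean at least $c\sqrt{q-1}$. The expectation in \eqref{eq:lower} is therefore at least $cn^{3/2}$.

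Alternatively, take $r$ attaining $h(n)$. Let $S$ be a largest set of dyads shattered by $\cT_n(r)$. Choose $T$ to agree with $G$ on $S$, using only the values of $G$ on $S$. The other dyads contribute mean zero, so the expectation in \eqref{eq:lower} is at least $|S|/4$. Put $u=|S|/N$ and $y=h(n)/N$. The lemma of \citet{Sauer} gives $|\cT_n(r)|\le(eN/|S|)^{|S|}$, that is, $y\le u\log(e/u)$. As $u\log(e/u)\le2\sqrt u$, we get $u\ge y^2/4$ and then $\log(e/u)\le3\log(e/y)$. Thus $u\ge y/(3\log(e/y))$.

The better of the two radii proves the bound for a step link. Now replace $\lambda$ by
$\lambda_m(t)=-v\,\sigma(m^2(t-r)-m)$.
This function is smooth and strictly decreasing, and it converges pointwise to $\lambda$ as $m\to\infty$. For each fixed graph $G$, its probability converges, and so does $\ell(x)-\bl(x)$ for every $x$. The lower limit of $\E\Gamma_n$ is therefore at least its value for the step link. A large enough $m$ gives the claim. \hfill$\Box$

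\subsection{Proof of Theorem \ref{thm:mle}}

(a) Let $L=H+D_*=\inf_x|\bl(x)|$, which is positive, and let $\theta\le1/2$. On the event of Lemma \ref{lem:relative}, the inequality $\ell(\hat x)\ge\ell(x)-1/N$ for all $x$ gives
\[
(1-\theta)|\bl(\hat x)|\le(1+\theta)L+8\kappa/\theta+1/N.
\]
Since $1/N\le\kappa/\theta$ by \eqref{eq:trivial}, we obtain
$D(\hat x)-D_*=|\bl(\hat x)|-L\le4\theta L+18\kappa/\theta$.
Take $\theta=\min\{1/2,\sqrt{\kappa/L}\}$.

(b) Fix $r$ attaining $h(n)$. We first find many proximity graphs at comparable mutual distances. Put $J=\lfloor\log_2N\rfloor+1$ and $m=h(n)/J$. For $0\le j\le J$, let $\mathcal P_j$ be a maximal subset of $\cT_n(r)$ with pairwise Hamming distances at least $2^j$. Then $|\mathcal P_0|=e^{h(n)}$ and $|\mathcal P_J|=1$, so $|\mathcal P_j|\ge e^m|\mathcal P_{j+1}|$ for some $j<J$. Put $R=2^j$. By maximality, every member of $\mathcal P_j$ is within $2R$ of a member of $\mathcal P_{j+1}$. Hence there are a graph $T^\circ$ and a family $\cF\subset\cT_n(r)$ with $|\cF|\ge e^m$, whose members are within $2R$ of $T^\circ$ and at least $R$ from each other.

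Set
\[
\rho=\frac m{40R\log(N+1)},\qquad \epsilon=\sigma(-v),\qquad
w(t)=\begin{cases}1-\epsilon,&t\le r,\\ 1-\rho,&t>r.\end{cases}
\]
Since $e^m\le(N+1)^{2R}$, we have $\rho\le1/20$. By \eqref{eq:trivial} and $R\le N$, we have $\rho\ge n^{-3}$ for large $n$. Also $\epsilon\le e^{-v}\le n^{-8}$. Thus $w\in\cW(v)$.

Draw $T^*$ uniformly from $\cF$, and use true positions that realize it. Independently, draw random sets of dyads $Z$ and $Z'$ with inclusion probabilities $\rho$ and $\epsilon$. We may take the non-edges of $G$ to be $(Z\setminus T^*)\cup(Z'\cap T^*)$. By Markov's inequality, the event
\[
\mathcal E=\{Z'=\emptyset,\ |Z\cap(T^*\sd T^\circ)|\le20\rho R\}
\]
has probability at least $0.9-N\epsilon$. On $\mathcal E$, the set of non-edges differs from $Z\setminus T^\circ$ in at most $20\rho R$ dyads. So $G$ belongs to a list, determined by $Z$, of at most $(N+1)^{20\rho R}=e^{m/2}$ graphs.

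For each graph on the list, $\hat T=T_r(\hat x)$ is at distance less than $R/2$ from at most one member of $\cF$. Since $T^*$ is independent of $Z$,
\[
\Pr(\mathcal E,\ |\hat T\sd T^*|\ge R/2)\ge0.9-N\epsilon-e^{-m/2}\ge1/2
\]
for large $n$. Fix a value of $T^*$ for which this event has conditional probability at least $1/2$.

The likelihood depends on $x$ only through $T=T_r(x)$, so its maximum is attained. Up to a term free of $T$, it satisfies $N\ell=a|T\cap G|-b|T\setminus G|$, where $a=\log\frac{1-\epsilon}{1-\rho}>0$ and $b=\log(\rho/\epsilon)>0$. On $\mathcal E$ we have $T^*\subset G$, which forces $|\hat T|\ge|T^*|$. Hence $|\hat T\setminus T^*|\ge R/4$ on the event above. By \eqref{eq:kl1}, each dyad of $\hat T\setminus T^*$ contributes
\[
\kl(\rho,\epsilon)\ge\rho(v-3\log n-1)\ge\rho v/2
\]
to $ND(\hat x)$. Therefore $ND(\hat x)\ge R\rho v/8\ge cvh(n)/\log^2n$.

(c) By Proposition \ref{prop:basic}(c), $h(n)\ge N/4$ for large $n$. Fix $r$ attaining $h(n)$. Choose an absolute constant $\delta>0$ such that Hamming balls of radius $\delta N$ have at most $e^{N/8}$ elements. Then $\cT_n(r)$ contains a $\delta N$-separated family $\cF$ of size at least $e^{N/8}$. Let $w=17/32$ on $[0,r]$ and $w=15/32$ beyond $r$, and draw $T^*$ uniformly from $\cF$ as before.

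Given $T^*$, every graph has probability at most $(17/32)^N$. For each of the $2^N$ possible observations, $T_r(\tilde x)$ is at distance less than $\delta N/2$ from at most one member of $\cF$. Thus
\[
\Pr(|T_r(\tilde x)\sd T^*|<\delta N/2)\le(17/16)^N/|\cF|\le e^{-N/16}.
\]
The same bound holds for some fixed $T^*$. Every mismatched dyad contributes the positive constant $\kl(17/32,15/32)$ to $ND(\tilde x)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:classical}}

(a) In \eqref{eq:upper}, use $h(k)\le k^2$ for $k\le d$ and Proposition \ref{prop:basic}(a) for $k>d$. The series is at most
\[
\sum_{k\le d}k^{-1/2}+Cd\sum_{k>d}k^{-3/2}\log(2+k/d)\le C\sqrt d.
\]

(b) We use the bracketing argument of \citet{WS}, counting the brackets by \eqref{eq:warren}. For $x\in M^n$ define
\[
u_{pq}(1)=N^{-2}\lceil N^2w_{pq}(x)\rceil,\qquad u_{pq}(0)=1-u_{pq}(1)+N^{-2}.
\]
These exceed $w_{pq}(x)$ and $1-w_{pq}(x)$, respectively, by amounts in $[0,N^{-2}]$. Because $w$ is monotone, the array $u$ is determined by comparing each distance with at most $N^2$ fixed radii. It is thus determined by the signs of at most $N^3$ quadratics in $(d+1)n$ variables. There are at most $\exp(Cdn\log n)$ such arrays.

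Write $\pi^*_{pq}(1)=\pi^*_{pq}$ and $\pi^*_{pq}(0)=1-\pi^*_{pq}$. If $u$ arises from some $x$ with $N\Hel(x)\ge z$, then
\[
\E\prod_{p<q}\sqrt{\frac{u_{pq}(G_{pq})}{\pi^*_{pq}(G_{pq})}}
\le\prod_{p<q}\Big(1-\hel(\pi^*_{pq},w_{pq}(x))+\frac2N\Big)\le e^{2-z}.
\]
For the array of $\hat x$, the product inside the expectation is at least $e^{-1/2}$, since $\ell(\hat x)\ge\ell(x^*)-1/N$. Markov's inequality and a union bound give
\[
\Pr(N\Hel(\hat x)\ge z)\le\exp(Cdn\log n+3-z).
\]
This is the Hellinger bound. The bound on $D(\hat x)$ follows from \eqref{eq:kl3}.

(c) Choose $r\in(0,1]$ and true positions with pairwise distances greater than $2r$. Let $\lambda(t)=v\,\sigma(m(r-t))$, with $m$ so large that $\lambda(2r)\le N^{-2}$. Then $0<\lambda\le v$, and $\lambda\ge v/2$ on $[0,r]$. The law of $G$ is within $1/N$ in total variation of the uniform law on graphs.

A uniform random graph has chromatic number at most $2n/\log_2n$ with probability tending to one \citep{GM}. Applying this to the complement, we may partition the nodes into at most $2n/\log_2n$ cliques of $G$. By convexity, these cliques contain at least $cn\log n$ dyads for large $n$.

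Consider the placement that puts the $i$th clique at $x^*_i$. A dyad within a clique contributes at least $\log(2\sigma(1/2))>1/5$ to $N(\ell+\log2)$. Every other dyad contributes at least $-N^{-2}$. Hence $N(\ell(\hat x)+\log2)\ge cn\log n$ for large $n$. In any placement, a dyad contributes at most $\log2$, and at most $N^{-2}$ if its distance exceeds $2r$. It follows that
\begin{equation}
|T_{2r}(\hat x)|\ge cn\log n. \label{eq:many}
\end{equation}

Next take a maximal set of centers in $M$ with pairwise distances greater than $r/2$. Since $r\le1$, comparing volumes shows that each center has at most $K=K_M$ centers within distance $3r$. Assign each $\hat x_p$ to a center within $r/2$ of it, and let $n_i$ nodes be assigned to center $i$. Write $i\sim j$ when two centers, possibly equal, are within $3r$. Using $2n_in_j\le n_i^2+n_j^2$,
\[
2|T_{2r}(\hat x)|\le\sum_{(i,j):\,i\sim j}n_in_j\le K\sum_in_i^2\le K\big(2|T_r(\hat x)|+n\big).
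\]
With \eqref{eq:many}, this gives $|T_r(\hat x)|\ge c_Mn\log n$ for large $n$. Each of these dyads has true log-odds at most $1/8$ and fitted log-odds at least $v/2$. By \eqref{eq:kl2}, it contributes at least $(v/4)(\sigma(1/4)-\sigma(1/8))$ to $ND(\hat x)$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:main}}

In the models of Theorem \ref{thm:uniform}(b) we have $\E\Gamma_n\ge cv/\sqrt n$. The tail bound of Theorem \ref{thm:uniform}(a) then shows that $\Gamma_n\ge\E\Gamma_n/2$ with probability at least $1-2e^{-cn}$. So uniform convergence fails whenever the lower bound of Theorem \ref{thm:uniform}(b) does not tend to zero.

(a) If $\beta<\min\{1/2,2-\alpha\}$, choose $a$ with $\max\{3/2,\alpha\}<a<2-\beta$. Then $h(k)=O(k^a)$, the series in \eqref{eq:upper} is $O(n^{a-3/2})$, and $\E\Gamma_n=O(n^{\beta+a-2})\to0$. If $\beta<2-\alpha$, apply Theorem \ref{thm:mle}(a) with $t=h(n)$, noting that $D_*=0$, $H\le\log2$ and $\kappa\to0$. For the converses, apply Theorems \ref{thm:uniform}(b) and \ref{thm:mle}(b) along a subsequence on which $h(n)=n^{\alpha-o(1)}$. The second theorem applies because $\beta>2-\alpha\ge0$ implies $v_n\ge8\log n$ eventually.

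(b) The series in \eqref{eq:upper} is bounded, so both bounds of Theorem \ref{thm:uniform} have order $v_n/\sqrt n$. Proposition \ref{prop:basic}(a) and Theorem \ref{thm:manifolds}(a) supply the examples.

(c) Use Theorem \ref{thm:classical}(b) with $t=n$, and Theorem \ref{thm:classical}(c).

(d) If $V<\infty$, then $\alpha<2$, and part (a) with a small $\beta>0$ gives both properties. If $V=\infty$, then $h(n)\ge N/4$ for large $n$, and Theorems \ref{thm:uniform}(b) and \ref{thm:mle}(c) show that both fail. \hfill$\Box$

\section{Conclusion}

The number of proximity graphs of a latent space determines the critical exponents for uniform convergence of the log-likelihood and for consistency of the MLE. Symmetry is one way to keep this number small. On compact surfaces the crossing of geodesics keeps it small enough without any symmetry, while in dimension three smoothness and compactness do not suffice.

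The lower bounds are worst cases over links that may depend on $n$, and a particular link can behave better. For general spaces our bounds identify the critical exponents but do not always decide what happens at those exponents. The lower bound for the MLE uses two-valued links in general spaces, and we have extended it to smooth links only in the classical ones. We also do not know the largest exponent $\alpha$ of a complete Riemannian metric on the plane.

\appendix
\section{Unknown links and random positions}

The upper bounds persist when the link is estimated along with the positions. Let
\[
\cT_n^+=\{\emptyset\}\cup\bigcup_{r\ge0}\cT_n(r),\qquad h^+(n)=\log|\cT_n^+|.
\]

\begin{thm}
Let the supremum defining $\Gamma_n$, the maximization defining the MLE and the infimum defining $D_*$ all range over $(x,w)\in M^n\times\cW(v)$. Then Theorems \ref{thm:uniform}(a) and \ref{thm:mle}(a) hold with $h^+$ in place of $h$. The bounds of Proposition \ref{prop:basic}(a) and Theorem \ref{thm:manifolds}(a) also hold for $h^+$.
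\end{thm}

\begin{proof}
The class $\cT^+$ is hereditary. By the proof of Lemma \ref{lem:layers}, it contains every layer of every non-increasing function, and the complement of every layer of every non-decreasing function. In the proofs of Theorem \ref{thm:uniform}(a) and Lemma \ref{lem:relative}, take the maxima over $\cT^+_n$ or over its class of complements. The resulting bounds do not involve $w$, and the rest of each argument is unchanged. The two geometric proofs counted the graphs of all radii together.
\end{proof}

Finally, suppose that the edges are independent only given a random quantity $\mu$, such as a sample of latent positions. All the upper bounds then apply conditionally on $\mu$, with $\bl$, $H$ and $D$ computed from the conditional law of $G$. Their constants do not depend on $\mu$, so the expectation and probability bounds can be averaged over it.

\end{document}
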